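# Sharp limits for the estimation of convolution tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subexponentiality is a property of the ratio between a convolution tail and the original tail. Willekens estimated this ratio at the upper $k_n/n$ quantile by a U-statistic, where $k_n\to\infty$ and $k_n/n\to0$. We determine how far his results can be improved.

Suppose that the reciprocal hazard rate eventually has a bounded continuous derivative, is almost increasing and is doubling. We find the local minimax rate, up to constant factors, for every such distribution and every such sequence $k_n$. A single smoothed statistic attains the lower bound. For the lognormal, heavy-tailed Weibull and finite-mean Pareto laws, the rate is $\min\{(k_na_n)^{-1/2},k_n^{-1/3}a_n^{-1}\}$, where $a_n$ is the reciprocal hazard rate at the quantile.

We also characterize the sequences for which Willekens' statistic is strongly consistent at every subexponential distribution. For nondecreasing sequences the condition is $\liminf k_n/\log\log n>0$.

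**Keywords and phrases:** subexponential distributions, U-statistics, minimax lower bounds, strong consistency.

## 1. Introduction

All distribution functions (d.f.) below live on $[0,\infty)$ and have unbounded support. We write $\bar F=1-F$ and denote convolution powers by $F^{*m}$. The integer $m\ge2$ is fixed. The notation $u\lesssim v$ means $u\le Cv$ for a constant $C$, and $u\asymp v$ means $u\lesssim v\lesssim u$.

**Definition 1.1.** We write $F\in\mathcal S$, and call $F$ subexponential, when $\overline{F^{*2}}(x)\sim2\bar F(x)$ as $x\to\infty$. A density $f$ belongs to $SD$ when $f(x-u)\sim f(x)$ for each $u$ and $\int_0^xf(x-u)f(u)\,du\sim2f(x)$.

We use the following standard facts [4]. If $F\in\mathcal S$, then $\overline{F^{*m}}\sim m\bar F$, $\bar F(x-t)\sim\bar F(x)$ for each $t$, and every $G$ with $\bar G\sim\bar F$ belongs to $\mathcal S$. A d.f. with a density in $SD$ belongs to $\mathcal S$.

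Let $X_1,X_2,\dots$ be i.i.d. with d.f. $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics. Throughout, $k=k_n$ is an *intermediate* sequence of integers, that is, $k\to\infty$ and $p:=k/n\to0$. Put $Y=X_{n-k:n}$. Willekens [14] proposed

$$U_n=\frac1p\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}I(X_{i_1}+\dots+X_{i_m}>Y)$$

as an estimator of

$$\theta_n(F)=\overline{F^{*m}}(x_n)/\bar F(x_n),\qquad\text{where }\bar F(x_n)=p.$$

His two main theorems concern smooth densities in $SD$ and assume $k_n/\log^3n\to\infty$. The first gives $U_n\to m$ almost surely (a.s.) for regularly varying $k_n$. The second states that $\sqrt k\,(U_n-\theta_n)$ has the limit law $N(0,4m^2)$. A sign error affects the second statement, as we explain in Section 5. The abstract of a later memorandum [15], whose text we have not seen, also announces asymptotic normality.

The deterministic difference $\theta_n-m$ is the subject of second order theory [9], which has applications to risk concentration [1]. Huang, Lam and Liu [7] study how missing tail data affect plug-in estimates when the number of summands grows. Best attainable rates are classical for the tail index [5], but we know of no published minimax rate for $\theta_n$.

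Our main result, Theorem 4.1, gives this rate at each d.f. of a class $\mathcal H$ defined by conditions on the hazard rate. The statistic $U_n$ attains it for some sequences $k_n$ and misses it by a power of $n$ for others. A new statistic attains it for all of them.

Theorem 3.1 gives the exact condition on $k_n$ for strong consistency throughout $\mathcal S$, with no smoothness assumption. The scale $\log\log n$ is familiar from Kiefer [8] and Wellner [13], and from the Hill estimator [2]. In view of their work, the sufficiency of $k_n/\log\log n\to\infty$ is to be expected. We show that $U_n$ still converges when $k_n\sim c\log\log n$, for any $c>0$, although $\bar F(Y)/p$ then no longer converges a.s. We also give a smooth counterexample for every sequence that violates our condition.

Section 2 defines the new statistic and the rate. Section 3 treats strong consistency, Section 4 proves the minimax theorem, and Section 5 gives explicit rates and a comparison with $U_n$.

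## 2. Definition of the statistic and of the rate

Put $B(y)=P(X_1+\dots+X_m>y,\ \max_{i\le m}X_i\le y)$. For continuous $F$,

$$\theta_n=\pi_n+D_n,\qquad \pi_n=\frac{1-(1-p)^m}{p},\qquad D_n=\frac{B(x_n)}p.\tag{2.1}$$

Only $D_n$ is unknown. The event defining $B(y)$ asks the largest summand to fall in $(y-s,y]$, where $s$ is the sum of the others. Such a window may contain very few observations. We therefore widen each short window to length $w$ and reduce its weight in proportion.

Let $\phi_{y,w}$ be the symmetric kernel given, for $z_1\le\dots\le z_m$ and $s=z_1+\dots+z_{m-1}$, by

$$\phi_{y,w}(z_1,\dots,z_m)=\min(1,s/w)\,I\big(z_m+\max(s,w)>y\big).$$

With $d=\lceil k^{2/3}\rceil$, $W=X_{n-k+d:n}-Y$ and $N=n-k-1$, define

$$T_n=\pi_n+\frac{(1-p)^m}{p}\binom Nm^{-1}\sum_{i_1<\dots<i_m\le N}\phi_{Y,W}(X_{i_1:n},\dots,X_{i_m:n}).\tag{2.2}$$

This statistic depends only on the sample, $k$ and $m$.

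**Definition 2.1.** A d.f. $F$ with density $f$ belongs to $\mathcal H$ if there are $x_0>0$ and $M\geq 1$ such that $F(x_0)>0$, $f$ is positive and $C^1$ on $[x_0,\infty)$, and $a=\bar F/f$ satisfies

$$|a'(x)|\le M\qquad(x\ge x_0),\tag{2.3}$$

$$a(x)\le Ma(y),\qquad a(2x)\le Ma(x)\qquad(y\ge x\ge x_0).\tag{2.4}$$

For $0<\varepsilon\le1$, the neighbourhood $\mathcal N_\varepsilon(F)$ consists of the d.f. $G$ with density $g=e^vf$, where $|v|\le\varepsilon$ everywhere, and $v$ is $C^1$ with $a|v'|\le\varepsilon$ on $[x_0,\infty)$.

For $F\in\mathcal H$ put $a_n=a(x_n)$ and

$$\ell(t)=\frac1t\int_0^t\bar F(u)\,du,\qquad\sigma_n^2=\int_{k^{-1/3}}^1\ell(a_nt)^2\,dt.$$

The optimal rate will be

$$\rho_n(F)=\frac{|\theta_n(F)-m|+\sigma_n}{\sqrt k}.\tag{2.5}$$

**Remarks.**

1. Since $a'=-1-\bar Ff'/f^2$, condition (2.3) says that $\bar Ff'/f^2$ is bounded, as is assumed in [14]. Conversely, it gives $a(x)=O(x)$ and $a(x+o(a(x)))\sim a(x)$. Hence it implies the conditions numbered (2.2), (2.3), (2.8) and (2.9) in [14], with $V=a$. Our condition (2.4) is an additional assumption. The class $\mathcal H$ contains the Pareto and lognormal laws and the Weibull laws of shape at most 1. It also contains light-tailed laws such as the gamma.

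2. All $G\in\mathcal N_1(F)$ satisfy (2.3) and (2.4) with the same $x_0$ and a common $M$. Indeed, $e^{-2}\le a_G/a\le e^2$ and $a_G'=-1-a_G(f'/f+v')$. Also $G\asymp F$ and $\bar G\asymp\bar F$. Consequently, in this section and in Section 4, all constants and all thresholds for "large" are uniform over $\mathcal N_1(F)$.

We now collect some estimates for $F\in\mathcal H$. Let $S$ and $Z$ be the sum and the maximum of $X_1,\dots,X_{m-1}$. The function $\ell(t)=E\min(1,X_1/t)$ is nonincreasing, while $t\ell(t)$ is nondecreasing. Thus $|\ell'(t)|\le\ell(t)/t$, and $\ell(s)\asymp\ell(t)$ whenever $s\asymp t$. Moreover,

$$P(S>t)\le E\min(1,S/t)\le(m-1)\ell(t).\tag{2.6}$$

Put $\Lambda=-\log\bar F$, so that $\Lambda'=1/a$. We have $1\lesssim a(y)\lesssim y$ on $[x_0,\infty)$. For a small constant $c_0>0$, the length $r=r(y)=c_0a(y)+4mx_0$ therefore satisfies $r\asymp a(y)$ and $r\le y/(4m)$ for large $y$. By (2.4), $a(z)\asymp a(y)$ on $[y/(2m),2y]$. It follows that

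$$f(z)\asymp f(t)\asymp\frac{\bar F(t)}{a(y)},\qquad|f'(z)|\lesssim\frac{f(t)}{a(y)}\qquad\Big(\frac ym\le t\le y,\ |z-t|\le2r\Big).\tag{2.7}$$

**Lemma 2.2.** *Let $F\in\mathcal H$ and $K(y)=mE[f(y-S);\,S>r,\ Z<y-S]$. For large $y$, with $a=a(y)$,*

$$B'(y)=-K(y)+O\big(f(y)\ell(a)\big),\tag{2.8}$$

$$B(y)\asymp aK(y)+\bar F(y)\ell(a).\tag{2.9}$$

**Proof.** Singling out the largest summand gives

$$B(y)=mE\big[F(y)-F(\max(Z,y-S))\big]^+ .\tag{2.10}$$

Here $\max(Z,y-S)\ge y/m$, so the integrand is locally Lipschitz in $y$, uniformly in $(S,Z)$. We may thus differentiate under the expectation. Since $S\le r$ implies $Z<y-S$, we get

$$B'(y)=mE[f(y)-f(y-S);S\le r]+mf(y)P(S>r,Z<y)-K(y).$$

Now (2.8) follows from (2.6) and (2.7).

*Lower bound in (2.9).* On $\{S>r,Z<y-S\}$ the integrand in (2.10) is at least $F(y-S+r)-F(y-S)\gtrsim af(y-S)$. Hence $B\gtrsim aK$.

On $\{Z\le y-r\}$ the integrand is $\gtrsim f(y)\min(X_1,r)$. Hence

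$$B(y)\gtrsim f(y)E[\min(X_1,r);X_1\le y-r].$$

The restriction $X_1\le y-r$ costs only a constant factor, because $\bar F(y-r)\lesssim P(y-2r<X_1\le y-r)$ by (2.7). So $B(y)\gtrsim f(y)r\ell(r)\asymp\bar F(y)\ell(a)$.

*Upper bound in (2.9).* If $X_1+\dots+X_m>y$, there is $t\in[y/m,y]$ with $\sum_i\min(X_i,t)=y$. Let $j\ge1$ be the number of summands exceeding $t$. At the cost of a factor $\binom mj$, take them to be $X_1,\dots,X_j$. Then $t=(y-X_{j+1}-\dots-X_m)/j$ is a function of the remaining variables.

The case $j=1$ contributes at most $mE[F(y)-F(y-S);Z\le y-S]$ to $B(y)$. The part with $S\le r$ is $\lesssim\bar F(y)\ell(a)$. The part with $S>r$ is $\lesssim aK(y)$, since $\bar F(y-S)\lesssim af(y-S)$.

For $j\ge2$ we use the symmetric form

$$K(y)=\int_{z_1+\dots+z_m=y,\ \max z_i<y-r}f(z_1)\cdots f(z_m)\,dz_2\cdots dz_m.$$

Given $X_{j+1},\dots,X_m$, the probability in question is at most $\bar F(t)^j$. By (2.7),

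$$\bar F(t)^j\lesssim a\int_{|z_i-t|\le r/m,\ 2\le i\le j}f(z_1)\cdots f(z_j)\,dz_2\cdots dz_j,\qquad z_1=jt-z_2-\dots-z_j.$$

In this region $z_1,z_2>r$, so all $m$ coordinates are below $y-r$. Integration over the remaining variables gives a contribution $\lesssim aK(y)$. $\square$

The lemma gives $|B'|\lesssim B/a$. Together with (2.3) this shows that, for large $y$ and $z$,

$$\Big|\log\frac{a(y)}{a(z)}\Big|+\Big|\log\frac{B(y)}{B(z)}\Big|\lesssim|\Lambda(y)-\Lambda(z)|.\tag{2.11}$$

Put $\delta=k^{-1/3}$ and $b=\delta a_n$. We have $p\le\bar F(r)\le\ell(r)$ for $r=r(x_n)$, and $\ell(a_nt)\ge\delta\ell(b)/t$ for $t\ge\delta$. Since $\pi_n=m+O(p)$, it follows that

$$p\lesssim\ell(a_n)\lesssim\sigma_n,\qquad\delta\,\ell(b)^2\lesssim\sigma_n^2,\qquad\rho_n\asymp(D_n+\sigma_n)/\sqrt k.\tag{2.12}$$

Finally, let $G\in\mathcal N_1(F)$. Then $\ell_G\asymp\ell$, $B_G\asymp B$ and $|\Lambda(x_n(G))-\Lambda(x_n(F))|\le1$. So (2.11) and (2.12) yield

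$$\rho_n(G)\asymp\rho_n(F).\tag{2.13}$$

## 3. Strong consistency of $U_n$

Let $\nu_j=\min\{k_n:2^j\le n<2^{j+1}\}$, and consider the condition

$$\sum_je^{-C\nu_j}<\infty\quad\text{for some }C>0.\tag{3.1}$$

For nondecreasing $k_n$ it is equivalent to $\liminf k_n/\log\log n>0$, because a summable nonincreasing sequence is $o(1/j)$.

**Theorem 3.1.** *Let $(k_n)$ be any intermediate sequence.*

*(i) If (3.1) holds, then $U_n\to m$ a.s. for every $F\in\mathcal S$.*

*(ii) If (3.1) fails, there is $F\in\mathcal H$ with density in $SD$ for which $\limsup U_n=\infty$ a.s.*

By Remark 1, the d.f. in (ii) satisfies every assumption placed on $F$ in [14, Theorem 3.1].

**Proof.** Represent the sample by i.i.d. uniform variables $\xi_i$, in such a way that $X_i>x$ if and only if $\xi_i<\bar F(x)$. Let $\#_nJ$ be the number of $\xi_1,\dots,\xi_n$ in the set $J$.

(i) A binomial variable with mean $\lambda$ is at least $t$ with probability at most $(e\lambda/t)^t$. It is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. Fix $A\geq 2$, a large $j$, and a value $k$ taken by $k_n$ on $[2^j,2^{j+1})$. With $u_0=k2^{-j}$,

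$$P\big(\#_{2^{j+1}}[0,2^iu_0]\ge A2^ik\text{ for some }i\ge0\big)\le\sum_{i\ge0}(2e/A)^{A2^ik},$$

$$P\big(\#_{2^j}[0,Au_0]\le k\big)\le e^{-Ak/8},$$

$$P\big(\#_{2^{j+1}}[i\eta u_0,(i+2)\eta u_0]\ge\epsilon k\text{ for some }0\le i\le4A/\eta\big)\le(1+4A/\eta)(4e\eta/\epsilon)^{\epsilon k}.$$

Choose $A$ large and then, for given $\epsilon>0$, choose $\eta=\eta(\epsilon)$ small. All three bounds become $O(e^{-Ck})$, which is summable over $k\ge\nu_j$ and $j$. Note that $p\le u_0<2p$. By the Borel–Cantelli lemma, a.s. for all large $n$:

- (a) $\#_n[0,u]\le2An\max(u,p)$ for all $u$;
- (b) $\xi_{k+1:n}\le2Ap$;
- (c) each subinterval of $[0,4Ap]$ of length at most $\eta(\epsilon)p$ contains at most $\epsilon k$ of $\xi_1,\dots,\xi_n$.

We use this for $\epsilon=1,1/2,1/3,\dots$. The case $\epsilon=1$ of (c) gives $\xi_{k+1:n}\ge\eta(1)p$. Also $\bar F(Y)\le\xi_{k+1:n}<\bar F(Y-1)$. Thus $Y\to\infty$ and $\bar F(Y)\sim\xi_{k+1:n}\asymp p$. By (a), there is a constant $A_1\ge1$ such that the empirical d.f. $F_n$ eventually satisfies

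$$\bar F_n(z)\le A_1\bar F(z)\qquad(z\le Y).\tag{3.2}$$

Fix $t>0$. Since $\bar F(Y-mt)-\bar F(Y)=o(p)$, (c) shows that only $o(k)$ observations lie in $(Y-mt,Y]$. The numbers of observations above $Y$ and above $Y-mt$ are therefore both asymptotic to $k$. For either level, the proportion of $m$-subsets whose maximum exceeds it is asymptotic to $mp$. In particular, $\liminf U_n\ge m$.

A subset with sum above $Y$ and maximum at most $Y-mt$ lies in $\Gamma_Y$, where

$$\Gamma_y=\{z\in[0,\infty)^m:\ z_1+\dots+z_m>y,\text{ and at least two }z_i\text{ exceed }t\}.$$

For $y\ge t$, each one-dimensional section of $\Gamma_y$ is either empty or of the form $\{z_i>c\}$ with $c\le y$. Applying (3.2) to one coordinate at a time, we obtain

$$F_n^{\otimes m}(\Gamma_Y)\le A_1^mF^{\otimes m}(\Gamma_Y)\le A_1^m\{B(Y)+m^2\bar F(Y)\bar F(t)\}.$$

The proportion of $m$-subsets in $\Gamma_Y$ is at most $1+o(1)$ times the left side. Subexponentiality gives $B(y)=o(\bar F(y))$. Hence $\limsup U_n\le m+2AA_1^mm^2\bar F(t)$, and we let $t\to\infty$.

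(ii) *Step 1: a sparse subsequence.* Run through the indices $j$ in order of increasing $\nu_j$. Keep $j$ unless some index $i$ already kept has $|i-j|\le\nu_j$; in that case assign $j$ to $i$. The sum of $e^{-(C+1)\nu_j}$ over $i$ and the indices assigned to it is at most

$$\sum_{v\ge\nu_i}(2v+1)e^{-(C+1)v}\lesssim e^{-C\nu_i}.$$

So the series in (3.1), restricted to the kept indices, still diverges for every $C$. The gaps between kept indices tend to infinity. Choosing in each kept block an $n$ that minimizes $k_n$, we obtain $n_1<n_2<\cdots$ with

$$n_{i-1}/n_i\to0,\qquad\sum_i\exp(-Ck_{n_i})=\infty\quad\text{for every }C.$$

*Step 2: clusters.* Let $k$ and $p$ refer to $n=n_i$. For an integer $L\ge1$, let $E_i(L)$ be the following event: among the $\xi_s$ with $n_{i-1}<s\le n_i$, none lies in $[0,p)$ and exactly $Lk$ lie in $[p,(1+1/L)p)$. For large $i$,

$$P(E_i(L))\ge\binom{n_i-n_{i-1}}{Lk}(p/L)^{Lk}(1-2p)^{n_i}\ge(2L^2)^{-Lk}e^{-4k}.$$

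These probabilities have infinite sum for each $L$. We can therefore let $L_i\to\infty$ so slowly that the independent events $E_i=E_i(L_i)$ satisfy $\Sigma_J:=\sum_{i\le J}P(E_i)\to\infty$.

Let $O_i=\{\#_{n_{i-1}}[0,p)\le k\}$. This event is independent of $E_i$, and $P(O_i^c)\le n_{i-1}/n_i\to0$. By Chebyshev's inequality, $\sum_{i\le J}I(E_i)/\Sigma_J\to1$ in probability. Also $E\sum_{i\le J}I(E_i\cap O_i^c)=o(\Sigma_J)$. Hence a.s. $E_i\cap O_i$ occurs infinitely often.

*Step 3: the distribution.* Choose a smooth function $h_0>0$ on $[1,\infty)$ that decreases to zero so slowly that $xh_0'(x)/h_0(x)\to0$ and $h_0((1+\log n_i)^2)\ge1/L_i$ for all $i$. Let $F$ be the d.f. on $[1,\infty)$ with hazard rate

$$h(x)=h_0(x)+x^{-1/2}.$$

Then $a=1/h$ increases and $x|h'|\lesssim h$. So $a(2x)\lesssim a(x)$ and $|a'|\lesssim x^{-1/2}$, which gives $F\in\mathcal H$.

To check that $f\in SD$ we use the domination argument of Pitman [10]. We have $f(x-u)\sim f(x)$ for fixed $u$. For $1\le u\le x/2$,

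$$f(x-u)f(u)/f(x)\lesssim\exp\{uh(u)-\Lambda(u)\}\lesssim e^{-\sqrt u}.$$

Dominated convergence now gives $f\in SD$.

Since $\Lambda(x)\ge2(\sqrt x-1)$, we have $x_n\le(1+\log n)^2$. For $n=n_i$ with $i$ large, it follows that

$$\bar F(x_n-1)\ge pe^{h(x_n)}\ge(1+1/L_i)p.$$

On $E_i\cap O_i$ we therefore have $Y\le x_n$, while at least $L_ik$ observations exceed $x_n-1$. All observations are at least 1, so every $m$-subset containing one of these has sum above $Y$. The proportion of such subsets is at least $L_ik/n$. Thus $U_{n_i}\ge L_i$ infinitely often. $\square$

## 4. Optimal rate of convergence of $T_n$

An estimator is any measurable function of $X_1,\dots,X_n$. In the lower bounds it may also depend on $F$ and $\varepsilon$.

**Theorem 4.1.** *Let $F\in\mathcal H$, let $(k_n)$ be any intermediate sequence, and let $0<\varepsilon\le1$. Write $\rho_n=\rho_n(F)$. There is $c>0$ such that the following hold.*

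*(i) The statistic (2.2) satisfies*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{G\in\mathcal N_\varepsilon(F)}P_G\big(|T_n-\theta_n(G)|>A\rho_n\big)=0.$$

*(ii) For all large $n$ and every estimator $\hat\theta_n$, there is $G\in\mathcal N_\varepsilon(F)$ with*

$$P_G\big(|\hat\theta_n-\theta_n(G)|\ge c\rho_n\big)\ge1/3.\tag{4.1}$$

*(iii) For every sequence of estimators there is a single $G\in\mathcal N_\varepsilon(F)$ for which (4.1) holds for infinitely many $n$.*

*In (ii) and (iii) one can take $g(x)\sim f(x)$ as $x\to\infty$, so that $G\in\mathcal S$ whenever $F\in\mathcal S$.*

**Proof.** The argument rests on two lemmas, which are proved afterwards. Part (i) follows from Lemma 4.2, Remark 2 and (2.13).

For (ii) we use Le Cam's two-point method (see [3], [12]). Take $G$ from Lemma 4.3, with $\kappa$ so small that $G\in\mathcal N_\varepsilon(F)$. The chi-square distance between the two laws of the sample is at most $e^{C\kappa^2}-1$. For small $\kappa$, their total variation distance is thus at most $1/5$. Choose $c$ such that $|\theta_n(G)-\theta_n(F)|\ge2c\rho_n$. No estimate is at distance less than $c\rho_n$ from both values. So under one of $F$ and $G$, the probability in (4.1) is at least $2/5$.

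For (iii), start with $G_0=F$. Suppose that $G_{j-1}\in\mathcal N_\varepsilon(F)$ has density $f$ outside a bounded set. Choose $n_j$ so large that $x_{n_j}/2$ lies to the right of that set, and apply the preceding argument to $G_{j-1}$. By Remark 2 and (2.13), $\kappa$ and $c$ can be chosen independently of $j$. The new perturbation does not overlap the earlier ones, so both candidates belong to $\mathcal N_\varepsilon(F)$. Let $G_j$ be one under which the probability in (4.1) is at least $2/5$ at $n=n_j$.

We may also require $x_{n_{j+1}}>4x_{n_j}$ and $n_j\bar F(x_{n_{j+1}}/2)\le1/15$. The $G_j$ converge to a d.f. $G\in\mathcal N_\varepsilon(F)$ that agrees with $G_j$ on $[0,x_{n_{j+1}}/2]$. Hence $\theta_{n_j}(G)=\theta_{n_j}(G_j)$. Moreover, the laws of $n_j$ observations under $G$ and $G_j$ differ by at most $1/15$ in total variation. This gives (4.1) at every $n_j$. Finally, $g\sim f$ by the first bound in (4.3). $\square$

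In both lemmas we abbreviate $x=x_n$, $a=a_n$, $D=D_n$ and $\sigma=\sigma_n$. Recall that $\delta=k^{-1/3}$ and $b=\delta a$.

**Lemma 4.2.** *Let $F\in\mathcal H$. There is $C$ such that, for every $A\ge1$ and all large $n$,*

$$P(|T_n-\theta_n|>CA\rho_n)\le3A^{-2}.$$

**Proof.** Rényi's representation [11] gives

$$\Lambda(Y)=\sum_{i=k+1}^n\omega_i/i,\qquad\Lambda(Y+W)-\Lambda(Y)=\sum_{i=k-d+1}^k\omega_i/i,$$

with i.i.d. standard exponential $\omega_i$. By Chebyshev's inequality, the event

$$|\Lambda(Y)-\Lambda(x)|\le A/\sqrt k,\qquad\delta/2\le\Lambda(Y+W)-\Lambda(Y)\le2\delta$$

has probability at least $1-2A^{-2}$ for large $n$. Condition on values $Y=y$ and $W=w$ in this event, and put $r=r(y)$. By (2.11), for large $n$,

$$r\asymp a,\quad w\asymp b,\quad|B(y)-B(x)|\lesssim\frac{ApD}{\sqrt k},\quad\Big|\frac{1-p}{F(y)}-1\Big|\lesssim\frac{Ap}{\sqrt k}.\tag{4.2}$$

In particular $w\le r$. The $N$ smallest observations are now distributed as an ordered i.i.d. sample from $F/F(y)$ on $[0,y]$.

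*Bias.* Put $\Phi=E[\phi_{y,w}(X_1,\dots,X_m);\max_iX_i\le y]$, the expectation being taken under $F$ with $y,w$ fixed. The conditional mean of $T_n$ is

$$\pi_n+\{(1-p)/F(y)\}^m\,\Phi/p.$$

The kernel differs from $I(z_1+\dots+z_m>y)$ only when $s<w$. Therefore

$$\Phi-B(y)=mE\Big[S\Big\{\frac{F(y)-F(y-w)}w-\frac{F(y)-F(y-S)}S\Big\};\,S<w\Big].$$

By (2.7), the expression in braces is $O(wp/a^2)$. So (2.6) and (2.12) give

$$|\Phi-B(y)|\lesssim p\delta^2\ell(b)\lesssim p\sigma/\sqrt k.$$

With (4.2), we conclude that the conditional bias is $O(A\rho_n)$ and that $\Phi\lesssim p(D+\sigma)$.

*Variance.* For $0\le z\le y$ put $\psi(z)=E[\phi_{y,w}(z,X_1,\dots,X_{m-1});Z\le y]$, so that $\int_0^y\psi\,dF=\Phi$. The kernel is at most $\min(1,S/w)$, whence $\psi\lesssim\ell(w)$.

If $z=y-u$ with $u\ge w$, the kernel vanishes unless $S>u$ or $Z>y-w$. Either condition implies $S>\min(u,r)$, so $\psi(y-u)\lesssim\ell(\min(u,r))$. Consequently

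$$\int_0^y\psi^2\,dF\lesssim\frac pa\Big\{w\ell(w)^2+\int_w^r\ell(u)^2du\Big\}+\ell(r)\Phi\lesssim p(D+\sigma)^2.$$

By Hoeffding's formula [6], a U-statistic of degree $m$ in $N$ observations has variance $O(\zeta_1/N+\zeta_m/N^2)$. Here $\zeta_1$ is the variance of the conditional mean of the kernel given one argument, and $\zeta_m$ is the variance of the kernel. Since $0\le\phi_{y,w}\le1$, we have $\zeta_m\lesssim\Phi$. The conditional variance of $T_n$ is therefore

$$\lesssim\frac{(D+\sigma)^2}k+\frac{D+\sigma}{kn}\lesssim\rho_n^2,$$

where we used $1/n\le p\lesssim\sigma$. Chebyshev's inequality finishes the proof. $\square$

**Lemma 4.3.** *Let $F\in\mathcal H$ and $0<\kappa\le1$. For all large $n$ there is a d.f. $G$ whose density $g$ is $C^1$ on $[x_0,\infty)$, equals $f$ outside $[x/2,2x]$, and satisfies*

$$|g/f-1|\lesssim\kappa\delta,\qquad a|(g/f)'|\lesssim\kappa,\qquad n\int\frac{(g-f)^2}f\lesssim\kappa^2,\tag{4.3}$$

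$$|\theta_n(G)-\theta_n(F)|\gtrsim\kappa\rho_n.\tag{4.4}$$

*The implied constants do not depend on $\kappa$.*

**Proof.** Let $r=r(x)$. We take $\bar G=\bar F+\Delta$, where $\Delta$ is $C^2$ and vanishes outside $[x-2r,x+2r]$. Then $g=f-\Delta'$, and $f\asymp p/a$ on this interval. By (2.7), both (4.3) and the nonnegativity of $g$ will follow from

$$|\Delta'|\lesssim\frac{\kappa\delta p}a,\qquad|\Delta''|\lesssim\frac{\kappa p}{a^2},\qquad\int(\Delta')^2\lesssim\frac{\kappa^2p^2}{ak}.\tag{4.5}$$

Fix an even $C^2$ function $\chi$ that equals 1 on $[0,1]$, decreases on $[1,2]$ and vanishes on $[2,\infty)$. Let $C_1$ be a large constant.

*Case 1: $D\ge C_1\sigma$.* We move mass across the quantile, taking

$$\Delta(z)=\kappa pk^{-1/2}\chi((z-x)/r).$$

The bounds (4.5) are immediate. Let $x'$ solve $\bar F(x')=p(1-\kappa/\sqrt k)$. Then $x'-x\asymp\kappa a/\sqrt k$, so $x'\le x+r$ and $\bar G(x')=p$. On $[0,x']$ we have $g\le f$, and therefore $B_G(x')\le B(x')$.

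For $y\in[x,x']$, Lemma 2.2 together with (2.11) and (2.12) gives

$$-aB'(y)\ge c'pD-C'p\sigma$$

with positive constants $c',C'$. The right side is $\gtrsim pD$ if $C_1$ is large enough. By (2.1),

$$\theta_n(F)-\theta_n(G)\ge\frac{B(x)-B(x')}p\gtrsim\frac{\kappa D}{\sqrt k}\asymp\kappa\rho_n.$$

*Case 2: $D<C_1\sigma$.* We keep the quantile fixed and change the density around it. Put

$$q(u)=\ell\big(\sqrt{b^2+u^2}\big),\qquad\tau=\frac{\kappa p}{a\sigma\sqrt k},\qquad\Delta(x-u)=\tau\chi(u/r)\int_0^uq(t)\,dt\quad(u\in\mathbb R).$$

We have $q\le\ell(b)$, $|q'|\le\ell(b)/b$ and $q(u)\asymp\ell(\max(b,|u|))$. Hence

$$|\Delta'|\lesssim\tau\ell(b),\qquad|\Delta''|\lesssim\tau\ell(b)/b,\qquad\int(\Delta')^2\lesssim\tau^2\int_0^{2r}q^2\lesssim\tau^2a\sigma^2.$$

In the last estimate, the term containing $\chi'$ is handled by the Cauchy–Schwarz inequality. Since $\ell(b)\lesssim\sigma\delta^{-1/2}$ and $k^{-1/2}=\delta^{3/2}$, these bounds give (4.5).

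As $\Delta(x)=0$, we have $\bar G(x)=p$. Moreover, $\Delta(x-u)\ge0$ for $u\ge0$. Replacing $F$ by $G$ in one convolution factor at a time, we find

$$\overline{G^{*m}}(x)-\overline{F^{*m}}(x)=\sum_{i=0}^{m-1}\int\Delta(x-u)\,d\big(G^{*i}*F^{*(m-1-i)}\big)(u)\ge E\Delta(x-S),$$

and

$$E\Delta(x-S)\ge\tau\int_0^rq(u)P(u<S\le r)\,du.$$

Put $R=r/4\ge mx_0$. The bound $a(z)\lesssim z$ implies $\Lambda(2R)-\Lambda(R)\gtrsim1$. For $u\le R$ it follows that

$$P(u<S\le r)\ge F(x_0)^{m-2}P(u<X_1\le2R)\gtrsim\bar F(u).$$

Now $b<R$ for large $n$, and $\bar F(u)=(u\ell(u))'$. Integration by parts gives

$$\int_0^R\ell(\max(b,u))\bar F(u)\,du=\frac12\Big\{b\ell(b)^2+R\ell(R)^2+\int_b^R\ell(u)^2du\Big\}\gtrsim a\sigma^2,$$

because $R\asymp a$. Therefore

$$\theta_n(G)-\theta_n(F)\gtrsim\tau a\sigma^2/p=\kappa\sigma/\sqrt k\asymp\kappa\rho_n.\qquad\square$$

## 5. Comments and concluding remarks

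**1.** For the usual heavy tails with finite mean, the rate has two regimes, which meet at $k\asymp a_n^3$.

**Corollary 5.1.** *Let $F\in\mathcal H$. Suppose that $a$ is nondecreasing on $[x_0,\infty)$ and that $\int_{x_0}^\infty ze^{z/a(z)}dF(z)<\infty$. Then*

$$\rho_n\asymp\min\big\{(ka_n)^{-1/2},\ k^{-1/3}a_n^{-1}\big\}.$$

**Proof.** The mean is finite, so $\ell(t)\asymp(1+t)^{-1}$. On $\{Z<y-S\}$,

$$\Lambda(y)-\Lambda(y-S)\le S/a(y-S)\le\sum_{i<m}X_i/a(\max(X_i,x_0)).$$

Using (2.7), the bound $I(S>r)\le S/r$ and the integrability assumption, we get $K(y)\lesssim f(y)/a(y)$. By (2.9), $D_n\asymp1/a_n\lesssim\sigma_n$. Finally, $\sigma_n^2\asymp1/\{a_n(1+b)\}$. $\square$

The corollary covers the lognormal law, the Weibull laws of shape below 1, and the Pareto laws of index $\alpha>1$. In the Pareto case the two regimes meet at $k\asymp n^{3/(\alpha+3)}$.

**2.** Formula (2.5) also gives explicit rates for tails with infinite mean.

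**Corollary 5.2.** *Let $F\in\mathcal H$ and $f(z)\asymp z^{-\alpha-1}$ as $z\to\infty$, where $0<\alpha<1$. Then $a_n\asymp(n/k)^{1/\alpha}$ and*

$$\rho_n^2\asymp\frac1{ka_n}\int_{a_nk^{-1/3}}^{a_n}(1+t)^{-2\alpha}dt.$$

*In particular, $\rho_n\asymp\sqrt k/n$ when $\alpha<1/2$.*

**Proof.** Here $\ell(t)\asymp(1+t)^{-\alpha}$ and $K(y)\lesssim f(y)P(S>r)$. So $D_n\lesssim\ell(a_n)\lesssim\sigma_n$. $\square$

**3.** We now compare $T_n$ with $U_n$, for $F\in\mathcal H$. Almost surely, every $m$-subset containing one of the $k+1$ largest observations has sum above $Y$. Also $\binom Nm/\binom nm=(1-p)^m+O(1/n)$. Up to an error $O(1/k)$, therefore, $U_n$ is the statistic (2.2) with the unsmoothed kernel $I(z_1+\dots+z_m>Y)$. The proof of Lemma 4.2 applies with $w=0$ and no smoothing bias. It gives

$$U_n-\theta_n=O_P\Big(\frac1k+\frac1{\sqrt k}\Big\{D_n+\Big(\int_0^1\ell(a_nt)^2dt\Big)^{1/2}\Big\}\Big).\tag{5.1}$$

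If in addition $F\in\mathcal S$, then $D_n\to0$, and (2.9) forces $a_n\to\infty$. Hence $\sqrt k\,(U_n-\theta_n)\to0$ in probability. The limit $N(0,4m^2)$ in [14, Theorem 4.1] thus fails already for Pareto laws. The Taylor expansion (4.4) of [14] gives the derivative of $\overline{F^{*m}}$ a positive sign. With the correct sign, the two leading fluctuations cancel.

**4.** Under the assumptions of Corollary 5.1, (5.1) shows that $U_n$ attains the optimal rate when $a_n^3=O(k)$.

It does not when $k/a_n\to\infty$ and $k/a_n^3\to0$. To see this, condition on $Y=y$ as in Lemma 4.2. For the unsmoothed kernel, $\psi\gtrsim1$ on $[y-x_0,y]$ and $\Phi\asymp p/a_n$. Hence $\zeta_1\asymp\zeta_m\asymp p/a_n$, so the linear term of the Hoeffding decomposition dominates. That term is a multiple of a sum of bounded i.i.d. variables whose total variance has order $k/a_n\to\infty$. Thus $U_n$ is conditionally asymptotically normal, with standard deviation of order $(ka_n)^{-1/2}$. It follows that $|U_n-\theta_n|/\rho_n\to\infty$ in probability.

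For example, take the Pareto law of index 2 and $k\sim\sqrt n$. The error stated in [14] has order $n^{-1/4}$, and the actual error of $U_n$ has order $n^{-3/8}$. The statistic $T_n$ achieves $n^{-5/12}$, which is the local minimax rate.

**5.** Theorem 4.1 determines the rate but not the best constant. Its neighbourhoods control one derivative of the density, as the conditions of [14] do. It makes no claim about models that also bound higher derivatives.
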